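# The Minimax Rank Threshold for LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

For arbitrary features in the neural tangent kernel regime, a generically perturbed LoRA objective is known to have no spurious local minima once the rank $r$ exceeds about $\sqrt{2KN}$, where $N$ is the sample size and $K$ the number of outputs. We determine how much rank is needed to match the test loss of full fine-tuning, assuming only that the Jacobians are bounded. For cross-entropy and a target update of bounded Frobenius norm and arbitrary rank, the answer is $\Theta(N^{1/4})$. For bounded nuclear norm it is $\Theta(N^{1/6})$. No algorithm succeeds with rank of lower order. At these ranks, provided $r\ge\log K$, every second-order stationary point of one explicit LoRA objective attains the minimax rate of full fine-tuning. The objective freezes half of one factor and applies unequal weight decay to the columns. Some modification is necessary: ordinary weight decay needs rank $\Theta(N^{1/4})$ in the nuclear-norm case, and it has local minima of constant excess risk in the Frobenius case. Finally, without regularization and for every feature map, twice the interpolation rank removes all spurious local minima for almost all pretrained outputs.

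## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes an $m\times n$ weight matrix through an update $UV^\top$ whose factors have $r$ columns. A small rank saves memory, but it restricts the model and makes training nonconvex. How small can $r$ be before a trained adapter predicts worse than full fine-tuning?

Jang et al. (2024) studied this question in the neural tangent kernel (NTK) regime. They showed that when $r(r+1)/2>KN$, every second-order stationary point (SOSP) of a randomly perturbed objective is a global minimum. Such points generalize at rate $N^{-1/2}$ if the target update has bounded nuclear norm. Park (2026) argued that this prescription is too conservative and that test error should decide the rank. His smaller thresholds rest on Gaussian features or on an assumed Polyak–Łojasiewicz inequality, and his measurements show that real Jacobians are far from Gaussian. He leaves open realistic features, an unconditional result for cross-entropy, and the dependence on $K$.

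We answer the question for cross-entropy with arbitrary bounded features. Our main result, Theorem 2, gives a LoRA objective all of whose SOSPs have excess risk

$$
O\!\left(\frac{1+\|Z\|_F^2}{\sqrt N}+\frac{(\sigma_1(Z)+\dots+\sigma_r(Z))^2}{r^3}\right),
$$

where $Z$ is the best unrestricted update and $\sigma_j(Z)$ are its singular values. The bound contains neither $m$ nor $n$, and $K$ enters only through the condition $r\ge\log K$. Theorem 3 gives matching lower bounds for all algorithms, and Theorem 4 shows that ordinary weight decay falls short of them.

| Target | Optimal excess risk at rank $r$, attained by all SOSPs of our objective | Worst SOSP under ordinary weight decay, optimally tuned |
|---|---|---|
| Frobenius norm $\le1$ | $N^{-1/2}+r^{-2}$, threshold $N^{1/4}$ | at least a constant for $r\lesssim N/\log N$ |
| Nuclear norm $\le1$ | $N^{-1/2}+r^{-3}$, threshold $N^{1/6}$ | $N^{-1/2}+r^{-2}$, threshold $N^{1/4}$ |

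The first row involves no low-rank hypothesis. It covers the whole unit ball of the NTK's reproducing kernel Hilbert space.

The main tool is a curvature inequality. An SOSP can be suboptimal only if the loss is curved along every direction of escape, while the total curvature of cross-entropy is bounded. Ordinary weight decay offers $r$ orthogonal escape directions. Unequal weight decay offers $r(r+1)/2$.

Section 2 reviews related work and Section 3 gives the setup. Section 4 states the results, including one on exact optimality without regularization (Theorem 5). Sections 5 and 6 discuss limitations and conclude. The proofs are in the appendices.

## 2 Related work

**LoRA landscapes.** Apart from Jang et al. (2024) and Park (2026), the closest guarantees are those of Kim et al. (2025), Zhang et al. (2026) and McRae and Zhang (2026). They assume a low-rank target and restricted strong convexity, which needs at least as many scalar observations as the adapter has degrees of freedom. Nguyen-Chi et al. (2026) prove generic rank deficiency of stationary points by a dimension count, without linearizing the network.

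**Low-rank factorization.** For exact optimality in generic semidefinite programs, rank of order the square root of the number of constraints is sufficient (Boumal et al., 2016) and in general necessary (Waldspurger and Waters, 2020). Mei et al. (2017) prove an $O(1/r)$ optimality gap for Max-Cut relaxations. The bound $\|\nabla\phi(X)\|_{\rm op}\le\lambda+\beta\sigma_r(X)$ at an SOSP of a $\beta$-smooth loss (Kim et al., 2025; see also Ha et al., 2020) is a one-direction version of our Lemma 1. It gives an $O(1/r)$ gap, and hence again $r\sim\sqrt N$. Column-dependent weight decay was used to order principal components by Bao et al. (2020) and to represent weighted nuclear norms by Iglesias et al. (2020). Khodak et al. (2021) apply weight decay to the product $UV^\top$.

**Approximation and generalization.** Zeng and Lee (2024) and Conangla Planes (2026) bound approximation error by spectral tails. Arunan J (2026) studies dimension-dependent rates for low-rank targets. Malladi et al. (2023) analyze LoRA as a random projection. Treating the top of a spectrum exactly and sketching the rest, as in our Lemma 2, is the idea behind the trace estimator Hutch++ (Meyer et al., 2021). Lemma 3 uses PAC-Bayes bounds at several scales, in the spirit of Audibert and Bousquet (2007). The factor two in Theorem 5 parallels the bound of maximum rank by twice the generic rank (Blekherman and Teitler, 2015).

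## 3 Setup and background

A pretrained network has logits $f^{(j)}(x)$ and Jacobians $G^{(j)}(x)\in\mathbb R^{m\times n}$ with respect to the adapted layer, for $j=1,\dots,K$. In the NTK regime, an update $X$ incurs the loss

$$
\ell(X;x,y)=\log\sum_{j}e^{f^{(j)}(x)+\langle G^{(j)}(x),X\rangle}-f^{(y)}(x)-\langle G^{(y)}(x),X\rangle .
$$

We subtract $\ell(0;x,y)$ throughout, which changes no comparison between updates. Let $L$ be the expected loss and $\hat L$ its average over $N$ independent examples. Our only assumption on the features is a bound on the diagonal of the NTK, normalized as

$$
\|G^{(j)}(x)\|_F\le1\qquad\text{for all }j,x. \tag{1}
$$

The Hessian of $\ell$ is the covariance of $G^{(j)}(x)$ when $j$ is drawn from the softmax. Thus $\ell$ is convex, $\|\nabla\ell\|_F\le2$, and $\operatorname{tr}\nabla^2\ell\le1$.

We write $\|Z\|_*$ for the nuclear norm and $\|Z\|_{(r)}$ for the sum of the $r$ largest singular values. For $p\in[1,2]$, let $\mathcal P_p$ be the class of tasks satisfying (1) whose risk $L$ has a minimizer $Z$ with $\sum_j\sigma_j(Z)^p\le1$. The excess risk of $X$ is then $L(X)-L(Z)$. An SOSP is a point with zero gradient and positive semidefinite Hessian. The symbols $c$ and $C$ denote positive absolute constants.

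**Two forms of weight decay.** For a $C^2$ function $\phi$ on $\mathbb R^{m\times n}$ and factors with columns $u_j,v_j$, set

$$
F(U,V)=\phi(UV^\top)+h(\Omega),\qquad \Omega=\frac12\sum_{j=1}^r d_j\big(\|u_j\|^2+\|v_j\|^2\big). \tag{2}
$$

- *Ordinary* weight decay has $d_j=1$ and $h(\Omega)=\lambda\Omega$, with $\lambda>0$.
- *Graded* weight decay has $d_j=1+(j-1)/r$ and $h(\Omega)=\kappa\Omega^2/2$, with $\kappa>0$.

In both cases column $j$ decays at rate $\lambda_j=d_jh'(\Omega)$, and $\Omega\ge\|UV^\top\|_*$.

We say that $\phi$ has *curvature at most* $\tau$ if, at every point, the trace of $\nabla^2\phi$ on every subspace of dimension at most $r(r+1)/2$ is at most $\tau$. By (1), $\hat L$ has curvature at most $1$.

## 4 Theoretical results

### 4.1 A curvature inequality for stationary points

**Lemma 1 (Curvature inequality).** *Let $(U,V)$ be an SOSP of (2), with either form of weight decay, and let $X=UV^\top$. Suppose that $\lambda_{r+1}:=\|\nabla\phi(X)\|_{\rm op}>\lambda_r$. Then there are numbers $s_1,\dots,s_r>0$ with $\sum_jd_js_j=\Omega$, and Frobenius-orthonormal matrices $E_{jk}$ for $1\le j<k\le r+1$, such that for all real $c_{jk}$,*

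$$
\nabla^2\phi(X)\Big[\sum_{j<k}c_{jk}E_{jk}\Big]\ \ge\ \sum_{j<k}c_{jk}^2\,\frac{\lambda_k-\lambda_j}{s_j}.
$$

Here $\nabla^2\phi(X)[\cdot]$ is the Hessian quadratic form. Under ordinary decay only the terms with $k=r+1$ contribute. Under graded decay all of them do.

**Theorem 1 (Landscape).** *Let $\phi$ have curvature at most $\tau$, let $(U,V)$ be an SOSP of (2), and let $X=UV^\top$.*

*(a) Under ordinary decay, $\|\nabla\phi(X)\|_{\rm op}\le\lambda+\tau\Omega/r^2$.*

*(b) Under graded decay with $\kappa\ge8\tau/r^3$, we have $\|\nabla\phi(X)\|_{\rm op}\le2\kappa\Omega$ and*

$$
\langle\nabla\phi(X),X-Z\rangle\le\kappa\|Z\|_*^2\qquad\text{for every }Z\in\mathbb R^{m\times n}. \tag{3}
$$

*In particular, $\phi(X)\le\phi(Z)+\kappa\|Z\|_*^2$ if $\phi$ is convex.*

*(c) Let $\mu_k$ be an upper bound, valid at every point, on the $k$-th largest eigenvalue of $\nabla^2\phi$. If $4$ divides $r$, the conclusions of (b) also hold whenever $\kappa\ge16\mu_{r^2/16}/r$.*

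Part (c) says that rank $r$ handles the first $r^2/16$ eigenvalues of the Hessian at no cost. This extends the condition $r^2\gtrsim KN$, which corresponds to $\mu_{KN+1}=0$, to kernels whose spectrum merely decays.

It is also optimal for every spectrum, up to constant factors in the error and in the rank. Take $Z=I_{2r}/(2r)$, padded with zeros, and $\phi(X)=\frac12\langle X-Z,\Sigma(X-Z)\rangle$. Let $\Sigma\succeq0$ have eigenvalues $\mu_k$ and leading eigenvectors $e_ie_j^\top$ for $i,j\le2r$. By the Eckart–Young theorem, every $X$ of rank at most $r$ has $\phi(X)\ge\mu_{4r^2}/(8r)$.

Exact stationarity is not required. The tolerances below are polynomial and independent of $m,n,K$, which is the form used by saddle-escaping methods (Jin et al., 2017).

**Proposition 1 (Approximate SOSPs).** *Let $\phi$ have curvature at most $\tau$, and use graded decay with $\kappa\ge80\tau/r^3$. For $\eta>0$, put $\omega=\sqrt{\eta/(2\tau+8\kappa)}$ and $\varepsilon=\kappa\omega^2/2$. If $\|\nabla F\|_F\le\omega\varepsilon/(32r)$ and $\nabla^2F\succeq-(\varepsilon/4)I$ at $(U,V)$, then for every $Z$,*

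$$
\langle\nabla\phi(X),X-Z\rangle\le\kappa\|Z\|_*^2+\eta\|Z\|_*+\tfrac12\|\nabla F\|_F\|(U,V)\|_F .
$$

The proofs are in Appendix A.

### 4.2 Generalization and the optimal rank

A target of bounded Frobenius norm can have very large nuclear norm, so (3) is not enough. We handle its small singular values with frozen random columns. Let $A\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1/r)$ entries, independent of the data.

**Lemma 2 (Sketching the tail).** *Let $r\ge\log K$. Write $Z=Z_1+Z_2$, where $Z_1$ is a rank-$r$ truncated singular value decomposition of $Z$. Then*

$$
\mathbb E\,L(Z_1+Z_2AA^\top)\le L(Z)+18\|Z\|_{(r)}^2/r^3 .
$$

We also need uniform convergence with no dependence on $K$.

**Lemma 3 (Uniform deviation).** *Consider softmax regression with parameter $\vartheta$ in a Euclidean space and logits $f^{(j)}(x)+\langle g_j(x),\vartheta\rangle$. Normalize the loss to vanish at $\vartheta=0$, and let $b=\max_j\|g_j(x)\|$. Then*

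$$
\mathbb E\sup_\vartheta\frac{|\hat L(\vartheta)-L(\vartheta)|}{1+\|\vartheta\|^2}\le C\sqrt{\frac{1+\mathbb E b^4}{N}} .
$$

Our adapter is $X=UV^\top+BA^\top$, with $B\in\mathbb R^{m\times r}$. It is a LoRA adapter of rank $2r$ in which half of the right factor is frozen. We train $(U,V,B)$ on

$$
\hat L(UV^\top+BA^\top)+\frac\gamma2\big(\|UV^\top\|_F^2+\|B\|_F^2\big)+\frac\kappa2\,\Omega^2, \tag{4}
$$

with the graded weights $d_j$. Since $\|UV^\top\|_F^2=\langle U^\top U,V^\top V\rangle$, the penalties can be evaluated without forming an $m\times n$ matrix.

**Theorem 2 (Every SOSP generalizes).** *For each $\delta\in(0,1)$ there are constants $c_\delta,C_\delta$, depending only on $\delta$, with the following property. Assume (1) and $r\ge\log K$, and set $\gamma=c_\delta/\sqrt N$ and $\kappa=8(r^{-3}+\gamma/r)$. Let $Z$ minimize $L$. With probability at least $1-\delta$ over the sample and $A$, every SOSP of (4) satisfies*

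$$
L(UV^\top+BA^\top)\le L(Z)+C_\delta\left(\frac{1+\|Z\|_F^2}{\sqrt N}+\frac{\|Z\|_{(r)}^2}{r^3}\right). \tag{5}
$$

*If also $r\ge10/\sqrt\delta$, then $L$ need not have a minimizer: with the same probability, (5) holds for all matrices $Z$ simultaneously.*

**Theorem 3 (Lower bound for all algorithms).** *Let $p\in[1,2]$ and $m,n\ge3\max\{r,\sqrt N\}$. For every algorithm that returns an update of rank at most $r$, there is a binary task in $\mathcal P_p$ on which, with probability at least $1/6$, its excess risk is at least*

$$
c\big(N^{-1/2}+r^{-1-2/p}\big).
$$

*The bound $cN^{-1/2}$ also holds for algorithms with no rank constraint.*

On $\mathcal P_p$ we have $\|Z\|_F\le1$ and $\|Z\|_{(r)}\le r^{1-1/p}$. For fixed $\delta<1/6$ and $r\ge\log K$, the two theorems therefore identify the minimax excess risk as $\Theta(N^{-1/2}+r^{-1-2/p})$. LoRA attains the rate of full fine-tuning if and only if

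$$
r\gtrsim N^{p/(2p+4)} .
$$

The hyperparameters of (4) depend on neither $p$ nor $Z$. The proofs are in Appendices B and C.

### 4.3 The threshold for ordinary weight decay

**Theorem 4 (Ordinary weight decay).** *Consider the objective $\hat L(UV^\top)+\frac\lambda2(\|U\|_F^2+\|V\|_F^2)$.*

*(a) For each $\delta\in(0,1)$ there is a constant $c'_\delta$ such that the following holds for every task in $\mathcal P_1$. If $\lambda=2r^{-2}+c'_\delta N^{-1/2}$, then with probability at least $1-\delta$ every SOSP has excess risk at most $2\lambda$.*

*(b) For $p\in[1,2]$ and $r\ge2$, there is a three-class task in $\mathcal P_p$ with the following property. If $N\ge32r\log(40r)$, then with probability at least $0.9$ the objective has, for every $\lambda\ge0$, a local minimum of excess risk at least $c\,r^{2p-4}$.*

Together with Theorem 3, this places the threshold of unmodified LoRA on $\mathcal P_1$, the class studied by Jang et al., at $\Theta(N^{1/4})$. No perturbation is needed, and the bound does not depend on $K$. On $\mathcal P_2$, no choice of $\lambda$ makes all local minima good. The proof is in Appendix D.

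### 4.4 Exact optimality without weight decay

The unregularized landscape can be described for each feature map separately. Write $\hat L(X)=\Psi(z+\mathcal AX)$ up to an additive constant, where $\mathcal A$ is linear, $z$ lists the pretrained outputs, and $\Psi$ is smooth with positive definite Hessian. This covers squared error, and it covers cross-entropy written in logit differences.

Define the *interpolation rank* $r_0$ as the least $r$ for which $\{\mathcal AX:\operatorname{rank}X\le r\}$ has positive measure in the range of $\mathcal A$. The function $\Psi$ has at most one minimizer on each coset of that range. So for almost every $z$, no update of rank below $r_0$ minimizes $\hat L$.

**Theorem 5 (Twice the interpolation rank).** *Let $\mathcal A$ be arbitrary. Suppose that $r\ge2r_0$, or that $U\mapsto\mathcal A(UV^\top)$ has the same range as $\mathcal A$ for at least one $V\in\mathbb R^{n\times r}$. Then for almost every $z$, every SOSP of $\hat L(UV^\top)$ minimizes $\hat L$ over all matrices.*

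The second hypothesis is a rank computation at a single point. It gives a checkable sufficient condition for the rank-one behavior reported by Park (2026). When $\hat L$ has no minimizer, the conclusion is that every critical point has a direction of negative curvature. Appendix E proves the theorem and shows that neither the factor two nor the words "almost every" can be improved.

## 5 Limitations

The risk bounds concern one adapted layer in the linearized model. Theorem 1 applies to nonconvex losses as well, but then it gives only approximate stationarity for full fine-tuning. The thresholds are worst-case orders in $N$ at fixed target norm, and we have neither optimized the constants nor run experiments.

The bad minima in Theorem 4(b) need not be isolated, and we do not claim that random initialization finds them. That construction uses three classes. For two classes, our results place the exponent for ordinary decay on $\mathcal P_1$ between $1/6$ and $1/4$. Theorem 5 does not exclude trajectories that diverge.

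## 6 Conclusion

With arbitrary bounded features, rank of order $N^{1/4}$ is necessary and sufficient for LoRA to match full fine-tuning, and a nuclear-norm bound on the target lowers this to $N^{1/6}$. With graded weight decay and frozen random columns, nonconvexity costs only a constant factor: every SOSP attains the best worst-case rate available to any algorithm of that rank.

## Appendix A. Proofs for the landscape (Section 4.1)

Put $w_j=(u_j,v_j)\in\mathbb R^{m+n}$, $\sigma=\|\nabla\phi(X)\|_{\rm op}$, and

$$
S=\begin{pmatrix}0&\nabla\phi(X)\\ \nabla\phi(X)^\top&0\end{pmatrix}.
$$

The gradient of $F$ in $w_j$ is $(S+\lambda_jI)w_j$. Hence

$$
\langle\nabla F,(U,V)\rangle=2\langle\nabla\phi(X),X\rangle+2\Omega h'(\Omega). \tag{6}
$$

For a direction with columns $\dot w_j=(\dot u_j,\dot v_j)$, let $\dot X=\sum_j(\dot u_jv_j^\top+u_j\dot v_j^\top)$. Then

$$
\nabla^2F[\dot w]=\nabla^2\phi(X)[\dot X]+\sum_j\dot w_j^\top(S+\lambda_jI)\dot w_j+h''(\Omega)\Big(\sum_jd_j\langle w_j,\dot w_j\rangle\Big)^2. \tag{7}
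$$

Let $z_{r+1}$ be a unit eigenvector of $S$ with eigenvalue $-\sigma$.

### A.1 Proof of Lemma 1

**Step 1: Orthogonal columns.** Under ordinary decay, replacing $(U,V)$ by $(UO,VO)$ with $O$ orthogonal preserves $F$, $X$ and $\Omega$. In that case we may therefore assume that the $w_j$ are orthogonal.

Under either decay, no $w_j$ vanishes. Otherwise the direction with $z_{r+1}$ in column $j$ and zero elsewhere would give $\lambda_j-\sigma<0$ in (7). Thus all $\lambda_j$ are positive, and we can write $w_j=\sqrt{2s_j}\,z_j$ with $s_j>0$ and $\|z_j\|=1$. Then $\sum_jd_js_j=\Omega$.

Stationarity gives $Sz_j=-\lambda_jz_j$. Eigenvectors with distinct eigenvalues are orthogonal, so $z_1,\dots,z_{r+1}$ are orthonormal under either decay.

**Step 2: The matrices $E_{jk}$.** Write $z_j=(a_j,b_j)/\sqrt2$. The vector $(a_k,-b_k)$ is an eigenvector of $S$ with the positive eigenvalue $\lambda_k$, so it is orthogonal to every $z_j$. Thus

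$$
\langle a_j,a_k\rangle-\langle b_j,b_k\rangle=0,\qquad \langle a_j,a_k\rangle+\langle b_j,b_k\rangle=2\cdot\mathbf 1_{j=k}.
$$

Both $(a_j)$ and $(b_j)$ are therefore orthonormal families. So are the matrices $E_{jk}=(a_jb_k^\top+a_kb_j^\top)/\sqrt2$ for $j<k$.

**Step 3: The test direction.** Take $\dot w_j=s_j^{-1/2}\sum_{k>j}c_{jk}z_k$. Then $\dot X=\sum_{j<k}c_{jk}E_{jk}$. The middle term of (7) equals $-\sum_{j<k}c_{jk}^2(\lambda_k-\lambda_j)/s_j$, and the last term vanishes because $\dot w_j\perp w_j$. The lemma follows from $\nabla^2F\succeq0$. ∎

### A.2 Proof of Theorem 1

Whenever $\sigma>\lambda_r$, taking traces in Lemma 1 gives

$$
\sum_{j<k}\frac{\lambda_k-\lambda_j}{s_j}\le\tau. \tag{8}
$$

(a) There is nothing to prove if $\sigma\le\lambda$. Otherwise (8) reads $(\sigma-\lambda)\sum_j1/s_j\le\tau$, and $\sum_j1/s_j\ge r^2/\Omega$ by Cauchy–Schwarz.

(b) Suppose that $\sigma>2\kappa\Omega$. Then Lemma 1 applies, and $\lambda_k-\lambda_j\ge\kappa\Omega(k-j)/r$ for all $j<k\le r+1$. Using Cauchy–Schwarz and $\sum_js_j\le\Omega$,

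$$
\sum_{j<k}\frac{\lambda_k-\lambda_j}{s_j}>\frac{\kappa\Omega}{2r}\sum_{j=1}^r\frac{(r+1-j)^2}{s_j}\ge\frac{\kappa}{2r}\Big(\frac{r(r+1)}2\Big)^2>\frac{\kappa r^3}{8}. \tag{9}
$$

This contradicts (8), so $\sigma\le2\kappa\Omega$. By (6), $\langle\nabla\phi(X),X\rangle=-\kappa\Omega^2$. Therefore

$$
\langle\nabla\phi(X),X-Z\rangle\le-\kappa\Omega^2+2\kappa\Omega\|Z\|_*\le\kappa\|Z\|_*^2 .
$$

(c) Let $r=4q$ and suppose again that $\sigma>2\kappa\Omega$. At least $q$ indices $j\le2q$ have $s_j\le\Omega/q$. For these $j$ and for $3q<k\le4q$, we have $(\lambda_k-\lambda_j)/s_j>\kappa q/4$. By Lemma 1 and the Courant–Fischer theorem, $\mu_{q^2}>\kappa r/16$, a contradiction. The rest follows as in (b). ∎

### A.3 Proof of Proposition 1

By (6) and the last step of (b), it suffices to show that $\sigma\le2\kappa\Omega+\eta$. Suppose not, and put $\lambda_{r+1}=\sigma$.

Test (7) with $z_{r+1}$ in column $j$ and zero elsewhere. Here $\|\dot X\|_F\le\|w_j\|$, so $-\varepsilon/4\le(\tau+4\kappa)\|w_j\|^2-\eta$. Since $\varepsilon\le\eta/16$, we get $\|w_j\|\ge\omega$ for every $j$. It follows that $\lambda_k-\lambda_j\ge\kappa\Omega(k-j)/r\ge\varepsilon$ for $j<k$.

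Define $s_j$ and $z_j$ as before. The gradient bound gives $\|(S+\lambda_jI)z_j\|\le\varepsilon/(32r)$. By the symmetry of $S$, this implies $|\langle z_j,z_k\rangle|\le1/(16r)$ for $j\ne k$.

For $j<k$, let $E'_{jk}$ be the upper right block of $z_jz_k^\top+z_kz_j^\top$. Testing (7) with $z_k$ in column $j$ gives

$$
2s_j\Big(\nabla^2\phi(X)[E'_{jk}]+\frac{\kappa}{64r^2}\Big)\ge\lambda_k-\lambda_j-\frac\varepsilon{32}-\frac\varepsilon4\ge\frac{\lambda_k-\lambda_j}2 .
$$

The Gram matrix of $z_1,\dots,z_{r+1}$ has norm at most $17/16$, so $\|\sum c_{jk}E'_{jk}\|_F^2\le(17/16)^2\sum c_{jk}^2$. The positive semidefinite operator $\sum E'_{jk}\otimes E'_{jk}$ thus has norm at most $(17/16)^2$ and rank at most $r(r+1)/2$. Hence $\sum\nabla^2\phi(X)[E'_{jk}]\le(17/16)^2\tau$.

Divide the last display by $2s_j$, sum over the at most $r^2$ pairs, and apply (9). This yields $\kappa r^3/32<(17/16)^2\tau+\kappa/64$. So $\kappa r^3<73\tau$, a contradiction. ∎

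## Appendix B. Proofs for the upper bound (Section 4.2)

### B.1 Proof of Lemma 2

Put $E=Z_2(AA^\top-I)$ and $s=\|Z_2\|_{\rm op}$. Then $Z_1+Z_2AA^\top=Z+E$, and

$$
s\le\|Z\|_{(r)}/r\le\|Z\|_F/\sqrt r .
$$

Let $\|M\|_F\le1$, and let $Q$ be the symmetric part of $M^\top Z_2$, so that $\|Q\|_F\le s$. For independent standard Gaussian vectors $\zeta_l$,

$$
\langle M,E\rangle=\frac1r\sum_{l=1}^r(\zeta_l^\top Q\zeta_l-\operatorname{tr}Q).
$$

This variable has mean zero. Diagonalizing $Q$ and using $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$ gives

$$
\mathbb E\langle M,E\rangle^2\le\frac{2s^2}r,\qquad \log\mathbb Ee^{t\langle M,E\rangle}\le\frac{2t^2s^2}r\quad\text{for }0\le ts\le\frac r4. \tag{10}
$$

Fix an example. Let $\pi_j$ be its softmax probabilities at $Z$, and put $\chi_j=\langle G^{(j)}(x),E\rangle$. Replacing $Z$ by $Z+E$ changes its loss by $\log\sum_j\pi_je^{\chi_j}-\chi_y$.

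If $s\le r/4$, Jensen's inequality and (10) with $t=1$ bound the expected change by $2s^2/r$. If $s>r/4$, take $t=r/(4s)$. The expected change is then at most

$$
\mathbb E\max_j\chi_j\le\frac{\log K}t+\frac{2ts^2}r\le\frac{9s}2\le\frac{18s^2}r .
$$

Averaging over examples proves the lemma. ∎

### B.2 Proof of Lemma 3

By symmetrization, it suffices to prove the bound with $\hat L-L$ replaced by $D=N^{-1}\sum_i\epsilon_i\ell_i$, where $\epsilon_i$ are independent signs and $\ell_i$ is the loss on example $i$. Condition on the sample. We have $\|\nabla\ell_i\|\le2b_i$ and $0\le\operatorname{tr}\nabla^2\ell_i\le b_i^2$.

**Step 1: Gaussian averages.** Let $P_t$ denote convolution with $\mathcal N(0,tI)$. Consider $H=N^{-1}\sum_i\epsilon_iH_i$, where the $H_i$ are vector-valued functions with $\|H_i\|\le\beta_i$. Put $\nu^2=N^{-2}\sum_i\beta_i^2$, which we may assume is positive.

Fix $\vartheta$, and let $\zeta$ be standard Gaussian. The matrix $Q=(N\nu)^{-2}\sum_iH_i(\vartheta)H_i(\vartheta)^\top$ has trace at most one, so

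$$
\mathbb E_\epsilon e^{\|H(\vartheta)\|^2/(4\nu^2)}=\mathbb E_\zeta\mathbb E_\epsilon e^{\langle\zeta,H(\vartheta)\rangle/(\sqrt2\nu)}\le\mathbb E_\zeta e^{\zeta^\top Q\zeta/4}\le\sqrt2 .
$$

Consequently $\Xi_t=\log\mathbb E_{\vartheta\sim\mathcal N(0,tI)}e^{\|H(\vartheta)\|^2/(4\nu^2)}$ is nonnegative and has $\mathbb E_\epsilon\Xi_t\le1$.

Apply the Donsker–Varadhan inequality $\mathbb E_\rho\,u\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^u$ with $\rho=\mathcal N(\vartheta,tI)$, $\pi=\mathcal N(0,tI)$ and $u=\|H\|^2/(4\nu^2)$. The divergence is $\|\vartheta\|^2/(2t)$. With Jensen's inequality, this gives

$$
\|P_tH(\vartheta)\|\le2\nu\big(\|\vartheta\|/\sqrt t+\sqrt{\Xi_t}\big)\qquad\text{for all }\vartheta. \tag{11}
$$

**Step 2: Removing the smoothing.** Let $q=\operatorname{tr}\nabla^2D$. The heat equation gives $D=P_1D-\frac12\int_0^1P_tq\,dt$. Since $D(0)=0$,

$$
D(\vartheta)=\int_0^1\langle(P_1\nabla D)(s\vartheta),\vartheta\rangle\,ds-\frac12\int_0^1\big(P_tq(\vartheta)-P_tq(0)\big)\,dt .
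$$

Apply (11) to $H=\nabla D$, with quantities $\nu,\Xi_t$, and to $H=q$, with quantities $\nu',\Xi'_t$. We obtain

$$
|D(\vartheta)|\le2\nu\|\vartheta\|\big(\|\vartheta\|+\sqrt{\Xi_1}\big)+2\nu'\|\vartheta\|+2\nu'\int_0^1\sqrt{\Xi'_t}\,dt .
$$

Thus $\mathbb E_\epsilon\sup_\vartheta|D(\vartheta)|/(1+\|\vartheta\|^2)\le C(\nu+\nu')$. The lemma follows because $\mathbb E\nu^2=4\mathbb Eb^2/N$ and $\mathbb E\nu'^2=\mathbb Eb^4/N$. ∎

### B.3 Proof of Theorem 2

Let $\mathcal E(Z)$ denote the expression that multiplies $C_\delta$ in (5). For $\vartheta=(Y,B)\in\mathbb R^{m\times n}\times\mathbb R^{m\times r}$, write $L(\vartheta)=L(Y+BA^\top)$, and likewise for $\hat L$.

**Step 1: Uniform convergence.** Given $A$, this is softmax regression with features $(G^{(j)},G^{(j)}A)$. By (1), $\mathbb E_A\exp(r\|G^{(j)}A\|_F^2/4)\le2^{r/2}$. Since $K\le e^r$, a union bound gives

$$
\mathbb P\Big(\max_j\|G^{(j)}A\|_F^2>t\Big)\le e^{r(3/2-t/4)}\le e^{3/2-t/4}\qquad(t\ge6).
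$$

Hence $\mathbb Eb^4\le C$, where the expectation includes $A$. Take $c_\delta$ to be a sufficiently large absolute multiple of $1/\delta$. By Lemma 3 and Markov's inequality, with probability at least $1-\delta/3$,

$$
|\hat L(\vartheta)-L(\vartheta)|\le\frac\gamma2(1+\|\vartheta\|^2)\qquad\text{for all }\vartheta. \tag{12}
$$

**Step 2: Optimization.** The function $\Phi(\vartheta)=\hat L(\vartheta)+\frac\gamma2\|\vartheta\|^2$ is convex. For fixed $B$, the function $\Phi(\cdot,B)$ has curvature at most $\tau=1+\gamma r^2$, and $\kappa=8\tau/r^3$.

Take an SOSP of (4) and put $\vartheta=(UV^\top,B)$. Then $\nabla_B\Phi(\vartheta)=0$, and $(U,V)$ is an SOSP of (2) with $\phi=\Phi(\cdot,B)$. Fix a deterministic matrix $Z$ and put $\vartheta'=(Z_1,Z_2A)$. By convexity and (3),

$$
\Phi(\vartheta)-\Phi(\vartheta')\le\langle\nabla_Y\Phi(\vartheta),UV^\top-Z_1\rangle\le\kappa\|Z\|_{(r)}^2 .
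$$

On the event (12), the terms in $\|\vartheta\|^2$ cancel, and every SOSP satisfies

$$
L(\vartheta)\le L(Z+E)+\gamma(1+\|\vartheta'\|^2)+\kappa\|Z\|_{(r)}^2=L(Z)+\langle\nabla L(Z),E\rangle+\mathcal R, \tag{13}
$$

where $E$ is as in B.1 and the equality defines $\mathcal R$.

**Step 3: The remainder.** By the convexity of $L$, we have $\mathcal R\ge0$. Lemma 2, the identity $\mathbb E\|\vartheta'\|^2=\|Z\|_F^2$ and the bound $\|Z\|_{(r)}^2\le r\|Z\|_F^2$ give $\mathbb E\mathcal R\le(26+9c_\delta)\mathcal E(Z)$.

Set $C_\delta=6(26+9c_\delta)/\delta$. By Markov's inequality, $\mathcal R\le C_\delta\mathcal E(Z)/2$ with probability at least $1-\delta/3$. If $Z$ minimizes $L$, the linear term in (13) vanishes, and the first assertion follows.

**Step 4: Arbitrary comparators.** Let $Z$ instead minimize $L+C_\delta\mathcal E$. A minimizer exists because $L$ is Lipschitz and $\mathcal E$ grows quadratically. It suffices to prove (5) for this $Z$.

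The norm $\|\cdot\|_{(r)}$ is $\sqrt r$-Lipschitz in the Frobenius norm, so optimality gives

$$
\|\nabla L(Z)\|_F\le2C_\delta\big(\|Z\|_FN^{-1/2}+\|Z\|_{(r)}r^{-5/2}\big).
$$

By (10) and the two bounds on $s$ in B.1, the linear term in (13) has mean zero and standard deviation at most $2\sqrt2\,C_\delta\mathcal E(Z)/r$. By Chebyshev's inequality, it exceeds $C_\delta\mathcal E(Z)/2$ with probability at most $32/r^2\le\delta/3$. A union bound finishes the proof. ∎

## Appendix C. Proof of Theorem 3

Use the binary logits $(\langle M,X\rangle,0)$, where $M$ is a random matrix with $\|M\|_F=1$. Draw labels from the model at $X=Z$, so that $Z$ minimizes $L$. Given $M$, the excess loss is a Bregman divergence of $\log(1+e^x)$. When $|\langle M,Z\rangle|\le1$, it is at least $c\min\{1,\langle M,X-Z\rangle^2\}$. We give one construction for each term of the bound and use whichever term is larger.

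**The rank term.** Let $M$ be uniform on $\{e_ie_j^\top:i,j\le2r\}$, and let $Z=(2r)^{-1/p}I_{2r}$, padded with zeros. If $\operatorname{rank}X\le r$, the Eckart–Young theorem gives

$$
\sum_{i,j\le2r}(X-Z)_{ij}^2\ge r(2r)^{-2/p}.
$$

The right side is at most $1$. The excess risk is therefore at least $c(2r)^{-2}\,r(2r)^{-2/p}\ge c\,r^{-1-2/p}/16$.

**The sampling term.** This is Assouad's argument. Let $d=\lceil2\sqrt N\rceil$, let $M$ be uniform on $\{e_1e_j^\top:j\le d\}$, and let $Z=e_1\epsilon^\top/\sqrt d$ with $\epsilon$ uniform in $\{\pm1\}^d$. This matrix has a single nonzero singular value, equal to $1$.

The laws of the sample under two sign vectors that differ in one place have Kullback–Leibler divergence at most $\frac Nd\cdot\frac18\cdot\frac4d\le\frac18$. By Pinsker's inequality, their total variation distance is at most $1/4$. So for any algorithm and each $j$, the event $\epsilon_jX_{1j}\le0$ has probability at least $3/8$.

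It follows that, with probability at least $1/6$, this event occurs for at least $d/4$ indices. Each such index contributes at least $c/d^2$ to the excess risk, for a total of $c/(4d)$. Some fixed $\epsilon$ attains at least the average probability. ∎

## Appendix D. Proof of Theorem 4

### D.1 Upper bound

Let $Z$ minimize $L$, with $\|Z\|_*\le1$. By Lemma 3 and Markov's inequality, for $c'_\delta$ large enough the following holds with probability at least $1-\delta$:

$$
|(\hat L-L)(X')-(\hat L-L)(Z)|<\lambda\qquad\text{whenever }\|X'\|_*\le4. \tag{14}
$$

At an SOSP, convexity, (6) and Theorem 1(a) give $\hat L(X)+\lambda\Omega\le\hat L(Z)+\lambda+\Omega/r^2$. Since $\lambda\ge2/r^2$ and $\Omega\ge\|X\|_*$,

$$
\hat L(X)+\tfrac\lambda2\|X\|_*\le\hat L(Z)+\lambda. \tag{15}
$$

Inequality (15) also holds with $Z$ in place of $X$, and hence on the segment joining them. If $\|X\|_*>4$, some $X'$ on that segment has $\|X'\|_*=4$. Then (14) and (15) give $L(X')<L(Z)$, which is impossible. So $\|X\|_*\le4$, and the same two inequalities give $L(X)-L(Z)\le2\lambda$. ∎

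### D.2 Lower bound

**The task.** Put $\rho=r^{2p-4}$, $q=\lceil r^{2p}\rceil$ and $t=\frac12q^{1/2-1/p}$. Then $t^2\ge\rho/8$ and $t\sqrt q\ge\rho r^2/2$. Index rows and columns by $0,\dots,q$, and set

$$
J=q^{-1/2}\sum_{j=1}^qe_je_j^\top,\qquad Z=\tfrac12e_0e_0^\top+tJ .
$$

Both summands of $Z$ have Schatten $p$-norm $1/2$. Draw a matrix $M$ as follows:

- $M=e_0e_0^\top$ with probability $\rho/2560$;
- $M=e_0e_j^\top$ or $M=e_je_0^\top$ for $1\le j\le r$, each with probability $1/(4r)$;
- $M=J$ with the remaining probability, which is at least $1/4$.

The logits are $(0,\langle M,X-Z\rangle,-\langle M,X-Z\rangle)$, and the label is always the first class. Up to a constant, the loss is $\psi(\langle M,X-Z\rangle)$, where $\psi(x)=\log\frac{1+2\cosh x}3$. The function $\psi$ is even, convex and $1$-Lipschitz, with $\psi(0)=0$ and $\psi(x)\ge x^2/4$ on $[-1,1]$. In particular, $Z$ minimizes $L$ and the task lies in $\mathcal P_p$.

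Let $\hat p_0$ and $\hat p_J$ be the empirical frequencies of $e_0e_0^\top$ and $J$. By the Markov and Chernoff inequalities, with probability at least $0.9$ we have $\hat p_0\le\rho/128$ and each of the other $2r$ matrices has frequency at least $1/(8r)$. We work on this event.

Fix $\lambda\ge0$, and let $x\in[0,t]$ minimize $\hat p_J\psi(x-t)+\lambda\sqrt q\,|x|$ over $\mathbb R$. The penalty of any factorization of a matrix $X'$ is at least

$$
\lambda\|X'\|_*\ge\lambda|X'_{00}|+\lambda\sqrt q\,|\langle J,X'\rangle|. \tag{16}
$$

For the nonnegative diagonal matrices below, the balanced factorization attains the right side of (16).

**Case $x<t/2$.** Let $x_0\ge0$ minimize $\hat p_0\psi(x_0-\frac12)+\lambda|x_0|$. By (16), the matrix $x_0e_0e_0^\top+x\sqrt q\,e_1e_1^\top$, of rank at most two, gives a global minimum. Its excess risk is at least $\frac14\psi(t/2)\ge\rho/512$.

**Case $x\ge t/2$.** Put $X=s\sum_{j=1}^re_je_j^\top$ with $s=x\sqrt q/r\ge\rho r/4$. Then $\langle J,X\rangle=x$. Let $X'$ be close to $X$ and have rank at most $r$. Its leading $(r+1)\times(r+1)$ block

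$$
\begin{pmatrix}X'_{00}&a^\top\\ b&Y\end{pmatrix}
$$

is singular, and $\|Y^{-1}\|_{\rm op}\le2/s$. Therefore $|X'_{00}|=|a^\top Y^{-1}b|\le(\|a\|^2+\|b\|^2)/s$.

We compare the objective at $X'$ with its value at $X$:

- The loss on $e_0e_0^\top$ falls by at most $\hat p_0|X'_{00}|\le(\|a\|^2+\|b\|^2)/(32r)$.
- The loss on the $2r$ off-diagonal matrices rises by at least $(\|a\|^2+\|b\|^2)/(32r)$.
- The loss on $J$ plus the penalty does not fall, by (16) and the choice of $x$.

So the balanced factorization of $X$ is a local minimum. Since $X_{00}=0$, its excess risk is at least $\psi(\frac12)\rho/2560$. ∎

## Appendix E. Proof of Theorem 5

**Step 1: A bilinear splitting.** We split the parameters as $\theta=(a,b)$ so that $\mathcal A(UV^\top)=\beta(a,b)$ is bilinear and $\beta(a_0,\cdot)$ maps onto the range of $\mathcal A$ for some $a_0$. Under the second hypothesis, take $a=V$ and $b=U$.

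Under the first hypothesis, Sard's theorem gives factors $U_0,V_0$ with $r_0$ columns for which $(\dot U,\dot V)\mapsto\mathcal A(U_0\dot V^\top+\dot UV_0^\top)$ maps onto that range. Write $U=[U_1,U_2]$ and $V=[V_1,V_2]$, where $U_1$ and $V_1$ have $r_0$ columns. Take $a=(U_1,V_2)$, $b=(V_1,U_2)$ and $a_0=(U_0,[V_0,0])$.

In both cases, the values of $a$ at which surjectivity fails form a proper algebraic subset, which has empty interior.

**Step 2: The exceptional set.** Define $R(\xi)$ by $\langle\xi,\beta(a,b)\rangle=b^\top R(\xi)a$, and put

$$
Q(\xi)=\begin{pmatrix}0&R(\xi)^\top\\R(\xi)&0\end{pmatrix}.
$$

Let $J$ be the derivative of $\beta$ at $\theta$, so that $J^\top\xi=Q(\xi)\theta$ for every $\xi$. With $\xi=\nabla\Psi(z+\beta(\theta))$ and $\Lambda=\nabla^2\Psi(z+\beta(\theta))$, the objective has gradient $Q(\xi)\theta$ and Hessian $H=J^\top\Lambda J+Q(\xi)$.

Every semialgebraic set is a finite disjoint union of smooth submanifolds (Bochnak et al., 1998, §2.9). We can therefore partition $\{\xi:\mathcal A^*\xi\ne0\}$ into finitely many manifolds on each of which $R(\xi)$ has constant rank. The map $\nabla\Psi$ is a diffeomorphism onto an open set, and we intersect each piece with that set. For each resulting piece $\mathcal S$, the sets

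$$
\mathcal M=\{(\xi,\theta):\xi\in\mathcal S,\ Q(\xi)\theta=0\},\qquad \mathcal M'=\{(\xi,a):\xi\in\mathcal S,\ R(\xi)a=0\}
$$

are smooth vector bundles over $\mathcal S$. Because the rank is constant, their tangent spaces are given by the linearized equations.

By Sard's theorem, almost every $z$ is a regular value of all the finitely many maps

$$
\mathcal M\ni(\xi,\theta)\longmapsto(\nabla\Psi)^{-1}(\xi)-\beta(\theta). \tag{17}
$$

Fix such a $z$. Suppose that $\theta=(a,b)$ is an SOSP that does not minimize $\hat L$. By convexity $\mathcal A^*\xi\ne0$, so $(\xi,\theta)$ lies in some $\mathcal M$, and (17) sends it to $z$. Write $R=R(\xi)$ and $Q=Q(\xi)$.

**Step 3: The second-order condition.** We claim that

$$
\operatorname{range}R\subseteq\{R(\dot\xi)a:\dot\xi\in T_\xi\mathcal S\}. \tag{18}
$$

Let $e$ be orthogonal to the right side, and put $\Delta=(0,e)$. Then $J\Delta=\beta(a,e)$ is orthogonal to $T_\xi\mathcal S$, and $\Delta^\top Q\Delta=0$.

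Since $z$ is a regular value, the derivative of (17) sends some tangent vector $(\dot\xi,\dot\theta)$ of $\mathcal M$ to $J\Delta$. That is,

$$
\dot\xi\in T_\xi\mathcal S,\qquad J^\top\dot\xi+Q\dot\theta=0,\qquad\Lambda^{-1}\dot\xi-J\dot\theta=J\Delta .
$$

Put $w=\dot\theta+\Delta$. Then $Hw=J^\top\dot\xi+Q\dot\theta+Q\Delta=Q\Delta$, and hence

$$
w^\top Hw=\dot\theta^\top Q\Delta=-\dot\xi^\top J\Delta=0 .
$$

Since $H\succeq0$, this forces $Q\Delta=Hw=0$, that is, $R^\top e=0$. This proves (18).

**Step 4: The contradiction.** By (18), for every $\dot a$ there is $\dot\xi\in T_\xi\mathcal S$ with $R(\dot\xi)a+R\dot a=0$. So the projection of $\mathcal M'$ onto the $a$-coordinate is a submersion at $(\xi,a)$, and its image contains an open set.

For each $a'$ in that set, some $\xi'$ with $\mathcal A^*\xi'\ne0$ is orthogonal to the range of $\beta(a',\cdot)$. Surjectivity thus fails on an open set, contrary to Step 1. ∎

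**Sharpness.** Take squared error and $\mathcal AX=X+X^\top$ on $2k\times2k$ matrices. Since

$$
2(UV^\top+VU^\top)=(U+V)(U+V)^\top-(U-V)(U-V)^\top,
$$

rank $r$ produces exactly the symmetric matrices with at most $r$ positive and at most $r$ negative eigenvalues. Thus $r_0=k$. At $r=2k-1$, this closed set contains no positive definite matrix. For every positive definite target, a best fit therefore exists and is an SOSP with positive loss, while full fine-tuning has loss zero.

The exceptional set of $z$ is also needed. The rank-one objective $(u_1v_1-1)^2+(u_1v_2+u_2v_1)^2$ on $u,v\in\mathbb R^2$ satisfies the second hypothesis at $v=(1,0)$ and has minimum $0$. Yet $u=v=(0,1)$ is an SOSP with value $1$.
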